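\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Tr}{\mathcal{T}_{\bm r}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
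\newtheorem{remark}[theorem]{Remark}

\title{Minimax Rates for Low-rank Distributional Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a matrix of probability distributions from samples taken at a random subset of its entries, when the kernel mean embeddings have low Tucker rank. Wang and Wong (2026) proved an error bound that agrees, up to logarithms, with the rate of scalar matrix completion. We show that the optimal rate can be polynomially smaller. For kernels such as the Gaussian and the Laplacian, we determine it up to absolute constants as a function of the matrix dimensions, the three ranks, the sampling probability, the sample size per entry and the effective dimension $q$ of the kernel. In the earlier bound $q$ multiplies the side length of the matrix; in the minimax rate it is only added to it. The upper bound has no logarithmic factor and requires only second moments of the kernel and a lower bound on the unknown sampling probabilities. The estimator attaining it is not computationally efficient, so we also construct a polynomial-time estimator, which reduces the factor $q$ to $\sqrt q$.
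\end{abstract}

\section{Introduction}
\label{sec:intro}

The statistical cost of completing a low-rank matrix of numbers is well understood. Consider a bounded $m_1\times m_2$ matrix of rank $r$ whose entries are observed with probability $p$ under noise of constant size. The optimal mean squared error has order $r/(pm)$, where $m=\min\{m_1,m_2\}$. This was shown up to a logarithm by \citet{NW12} and \citet{Klopp14}, among others, and the logarithm was later removed for several estimators \citep{Klopp15,LW24}.

In many data sets each cell holds a sample rather than a number, and the object of interest is the law of that sample. \citet{Feit24} and \citet{Choi24} impute such laws by nearest neighbors, in the Wasserstein distance and in the maximum mean discrepancy (MMD), respectively. The work closest to ours is \citet{WW26}. They introduced the model studied here, in which the kernel mean embeddings form a tensor of Tucker rank $(r_1,r_2,r_3)$ with one functional mode, and they penalized the nuclear norms of its unfoldings. Suppose that the kernel is bounded by $1$, the embeddings have norm at most $\alpha$, and each observed cell holds at least $N$ samples. Let the sampling probabilities lie in $[\pi_L,\xi\pi_L]$, with $\xi$ bounded and $\pi_Lm\gg\log d$, where $d=m_1+m_2$. For bounded ranks, their Theorem~5.6 bounds the average squared MMD by a multiple of
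\begin{equation}
\label{eq:ww}
\frac{\xi\min\{r_1,r_2,r_3\}\log^2d}{\pi_Lm}\Big(\alpha^2+\frac{\log d}{N}\Big)+\alpha^2\sqrt{\frac{\xi\log d}{\pi_Lm_1m_2}} .
\end{equation}
They compare \eqref{eq:ww} with the scalar rate. We know of no sharper bound, and of no minimax lower bound, for this model.

The comparison with scalars overlooks the fact that noise in a Hilbert space has two sizes. One is its total second moment $C_K$, and the other is its largest second moment $\tau^2$ in a single direction. Their ratio $q=C_K/\tau^2$ is an effective dimension. It is large whenever the kernel resolves fine features of the distributions. The bound \eqref{eq:ww} pays the total second moment for every row and every column. We show that it need be paid only $r_3$ times for the entire matrix. For $p\le1/2$ and $r_3\le q$, the minimax risk at sampling probability $p$ has the order
\begin{equation}
\label{eq:intro}
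\tau^2\min\Big\{1,\ \frac{\min\{r_1,r_2\}}{pm}+\frac{m_1r_1+m_2r_2+qr_3+r_1r_2r_3}{pNm_1m_2}\Big\}.
\end{equation}
Theorems~\ref{thm:low} and~\ref{thm:minimax} give the precise statement, which also covers $r_3>q$. Theorem~\ref{thm:approx} treats approximately low-rank matrices, and Theorem~\ref{thm:poly} obtains a polynomial part of the gain in polynomial time. Table~\ref{tab:rates} compares the bounds.

\begin{table}[h]
\centering
\caption{Average squared MMD in units of $\tau^2$, for $m_1=m_2=m$, bounded ranks, $\alpha=\tau$ and sampling probabilities of order $p$. The zero estimator has error at most $1$ in these units.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
& Error bound & Polynomial time\\
\midrule
\citet{WW26} & $\dfrac{\log^2m}{pm}\Big(1+\dfrac{q\log m}{N}\Big)$ & yes\\[3mm]
Theorem~\ref{thm:poly} & $\dfrac{\log m}{pm}\Big(1+\dfrac{\sqrt q}{N}\Big)+\dfrac{q}{pNm^2}$ & yes\\[3mm]
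Theorem~\ref{thm:low} (minimax) & $\dfrac{1}{pm}+\dfrac{q}{pNm^2}$ & no\\
\bottomrule
\end{tabular}
\end{table}

The main obstacle is that an embedded sample has norm about $\sqrt{C_K}$, so on the scale $\tau$ it is heavy-tailed even when the kernel is bounded. We therefore replace least squares by robust comparisons between candidate tensors. These comparisons are smoothed by randomizing the Tucker factors, following the PAC-Bayesian method of \citet{CG17}, and by randomizing the core in a way adapted to the observed cells. A Gaussian projection then reduces the passage from observed to unobserved cells to an inequality for scalar matrices.

\section{Problem Setup}
\label{sec:setup}

Let $K$ be a measurable positive definite kernel on a space $\mathcal X$, with separable reproducing kernel Hilbert space $\calH$. Each cell $(i,j)\in[m_1]\times[m_2]$ carries a distribution $\rho^*_{ij}$ on $\mathcal X$, with embedding
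\[
\mu^*_{ij}=\EE_{X\sim\rho^*_{ij}}K(X,\cdot)\in\calH .
\]
We see an indicator $T_{ij}\in\{0,1\}$ for each cell. When $T_{ij}=1$ we also see samples $X^{(ij)}_1,\dots,X^{(ij)}_{N_{ij}}$ from $\rho^*_{ij}$, where $N_{ij}\ge N\ge1$. Their empirical embedding is $Y_{ij}=N_{ij}^{-1}\sum_lK(X^{(ij)}_l,\cdot)$.

For $A,B\in\calH^{m_1\times m_2}$ and a set of cells $\Omega$, put $\langle A,B\rangle_\Omega=\sum_{(i,j)\in\Omega}\langle A_{ij},B_{ij}\rangle_\calH$ and $\|A\|_\Omega^2=\langle A,A\rangle_\Omega$. When $\Omega$ contains all cells we write $\langle A,B\rangle$ and $\|A\|_F$. The same notation applies to scalar matrices. The loss is the average squared MMD,
\[
\ell(A)=\frac{\|A-\mu^*\|_F^2}{m_1m_2}.
\]
The size of the distributions is described by numbers $0<\alpha^2\le\tau^2\le C_K$ such that, for every cell and $X\sim\rho^*_{ij}$,
\begin{equation}
\label{eq:moments}
\|\mu^*_{ij}\|_\calH\le\alpha,\qquad \sup_{\|f\|_\calH\le1}\EE f(X)^2\le\tau^2,\qquad \EE K(X,X)\le C_K .
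\end{equation}
We call $q=C_K/\tau^2\ge1$ the \emph{effective dimension}.

\section{Low Rank Modeling}
\label{sec:model}

We use the multilinear rank of \citet{WW26}. Identify $\calH^{m_1\times m_2}$ with $E_1\otimes E_2\otimes E_3$, where $E_1=\RR^{m_1}$, $E_2=\RR^{m_2}$ and $E_3=\calH$. The unfolding $\calU_kA$ is the operator that $A$ induces from the tensor product of the other two spaces into $E_k$. The product $A\times_kU$ applies the linear map $U$ to the $k$th factor. For positive integers $\bm r=(r_1,r_2,r_3)$ with $r_1\le m_1$ and $r_2\le m_2$, let
\[
\Tr=\{A:\ \rank(\calU_kA)\le r_k,\ k=1,2,3\}.
\]
The next definition counts the parameters of $\Tr$ as though $\calH$ had dimension $q$.

\begin{definition}
\label{def:dof}
Put $m_3=q$. The \emph{effective degrees of freedom} of $\Tr$ are
\begin{equation}
\label{eq:dof}
D=\min_{J\subseteq\{1,2,3\}}\Big\{\sum_{k\in J}m_kr_k+\prod_{k\in J}r_k\prod_{k\notin J}m_k\Big\}.
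\end{equation}
\end{definition}

The set $J$ lists the modes in which the rank constraint is used. The choices $J=\{1,2,3\}$ and $J=\{1\}$ give
\[
D\le m_1r_1+m_2r_2+qr_3+r_1r_2r_3\qquad\text{and}\qquad D\le r_1(m_1+qm_2).
\]
The second count belongs to a single unfolding and contains the product $qm_2$ that underlies \eqref{eq:ww}. Always $D\ge\max\{m_1,m_2,q\}$, so for bounded ranks $D$ has order $m_1+m_2+q$.

\section{Estimation}
\label{sec:estimation}

The estimator $\hat\mu$ takes as inputs $\bm r$, the constants in \eqref{eq:moments}, and a lower bound $\pi_L$ on the sampling probabilities. Write $M=\max\{m_1,m_2\}$. Numerical constants have not been optimized.

We first select a well-spread subset of the observed cells. Call a set $\Omega$ \emph{$p$-balanced} if it has at most $4pm_2$ cells in each row and at most $4pm_1$ in each column. With $C_0=2^{18}$, let $w_p(\Omega)$ be the smallest $w\ge0$ such that
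\begin{equation}
\label{eq:defect}
p\sum_{i,j}\min\{X_{ij}^2,1\}\le16\|X\|_\Omega^2+\frac p{16}\|X\|_F^2+C_0M\rank(X)+w\quad\text{for all }X\in\RR^{m_1\times m_2}.
\end{equation}
Let $\Omega$ minimize $w_{\pi_L}$ among the $\pi_L$-balanced subsets of $\{(i,j):T_{ij}=1\}$, with ties broken by a fixed rule. Thus $\Omega$ depends on $T$ alone.

Next we estimate $\langle\mu^*,H\rangle_\Omega$ when $H$ is a difference of two elements of $\Tr$. Fix a minimizer $J$ in \eqref{eq:dof} and a representation
\[
H=G\times_1U_1\times_2U_2\times_3U_3 .
\]
Here $U_k$ has $s_k=\min\{2r_k,\dim E_k\}$ orthonormal columns in $E_k$ if $k\in J$, and $U_k$ is the identity of $E_k$ otherwise. Let $S$ be the domain of $U_3$, which is $\RR^{s_3}$ or $\calH$. Set
\[
\varepsilon=2^{-16},\qquad\lambda=\varepsilon/\tau^2,\qquad\sigma^2=\tau^2/(\varepsilon^2N).
\]
By a standard Gaussian vector in $\calH$ we mean the formal series $\sum_lg_le_l$, where $(e_l)$ is a fixed orthonormal basis and the $g_l$ are independent $\calN(0,1)$. It is identified with its coefficient sequence. Its value at $x$ is $\sum_lg_le_l(x)\sim\calN(0,K(x,x))$, defined as $0$ if the series diverges. We generate random functions $(f_{ij})_{(i,j)\in\Omega}$ as follows, with all Gaussian coefficients independent.
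\begin{enumerate}
\item For $k\in J$, put $\tilde U_k=U_k+m_k^{-1/2}\Xi_k$, where the columns of $\Xi_k$ are standard Gaussian in $E_k$. For $k\notin J$, put $\tilde U_k=U_k$.
\item Let $\calV\subseteq\RR^\Omega$ consist of the restrictions to $\Omega$ of all matrices $\tilde U_1C\tilde U_2^\top$. Let $\Gamma\in\calV\otimes S$ be the restriction of $G\times_1\tilde U_1\times_2\tilde U_2$. Put $\tilde\Gamma=\Gamma+\sigma\Xi_0$, with $\Xi_0$ standard Gaussian in $\calV\otimes S$.
\item Put $f_{ij}=\tilde U_3\tilde\Gamma_{ij}$.
\end{enumerate}
Let $Q_H$ be the law of $(\tilde U_1,\tilde U_2,\tilde U_3,\tilde\Gamma)$. With $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$, define
\[
\hat L(H)=\frac1{\lambda N}\sum_{(i,j)\in\Omega}\sum_{l=1}^N\EE_{Q_H}\psi\big(\lambda f_{ij}(X^{(ij)}_l)\big).
\]

Finally we compare candidates in pairs. Let $\bar A$ be obtained by projecting each entry of $A$ onto the ball of radius $\alpha$ in $\calH$, and let $\delta(A)=\|A-\bar A\|_F$. Put
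\[
\calC(A,B)=\|A\|_\Omega^2-\|B\|_\Omega^2-2\hat L(A-B)+\pi_L\delta(A)^2-\pi_L\delta(B)^2 .
\]
Fix a dense sequence $\calM$ in $\Tr$. The estimator $\hat\mu$ is the first element of $\calM$ that satisfies
\begin{equation}
\label{eq:est}
\sup_{B\in\calM}\calC(\hat\mu,B)\le\inf_{A\in\calM}\sup_{B\in\calM}\calC(A,B)+\tau^2/N .
\end{equation}

We do not know how to compute $\hat\mu$ efficiently. Our second estimator, $\tilde\mu$, alternates a gradient step on fresh cells with a projection onto row and column spaces estimated from robust Gram matrices. It runs in polynomial time and is specified in Appendix~\ref{sec:algo}.

\begin{remark}
Several ingredients come from earlier work. The function $\psi$ is due to \citet{Catoni12}. The separation of total and directional variance is central to robust mean estimation \citep{LM19,CG17}. Gaussian randomization of the factors of a rank-one direction appears in \citet{CG17}; see \citet{Zhi21} for variational bounds on simple tensors. The noise in step~2 is a version of the $g$-prior of \citet{Zellner86}, and the min--max form of \eqref{eq:est} follows \citet{AC11}. The choice of $\Omega$ is related to the trimming of \citet{KMO10} and the reweighting of \citet{ChengGe18}.

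Among tensor results, \citet{ZX18} obtain rates governed by Tucker degrees of freedom under full observation and white Gaussian noise. \citet{HSZ24} study decomposition with a functional mode. \citet{Ni21} estimate a low-rank embedding of a Markov transition kernel with finitely many features; their spectral-norm bound involves a directional second moment and the number of features. These papers do not address the completion of missing Hilbert-valued entries.
\end{remark}

\section{Theoretical Guarantees}
\label{sec:theory}

Recall that $m=\min\{m_1,m_2\}$, $M=\max\{m_1,m_2\}$ and $d=m_1+m_2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We put
\[
r_0=\min\{r_1,r_2\},\qquad n=\pi_LNm_1m_2 ,
\]
so that $n$ is a lower bound on the expected total number of samples.

\begin{assumption}
\label{ass:kernel}
The bounds \eqref{eq:moments} hold.
\end{assumption}

\begin{assumption}
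\label{ass:data}
All the variables $T_{ij}$ and $X^{(ij)}_l\sim\rho^*_{ij}$ are independent, and the $N_{ij}$ are deterministic. The unknown probabilities $\pi_{ij}=\Pr(T_{ij}=1)$ satisfy $0<\pi_L\le\pi_{ij}\le\pi_U\le1$. We write $\xi=\pi_U/\pi_L$.
\end{assumption}

If $\sup_xK(x,x)\le C_K$, as in \citet{WW26}, then Assumption~\ref{ass:kernel} holds with $\tau^2=C_K$ and any bound $\alpha\le\tau$ on the embeddings. Introducing $\tau$ therefore adds no restriction. A much smaller value is often available, since the Schur test bounds the supremum in \eqref{eq:moments} by $\sup_x\EE|K(x,X)|$. For a Gaussian kernel of bandwidth $b$ on $\RR^{d_0}$ and bounded densities, one may thus take $q$ of order $b^{-d_0}$ as $b\to0$. Assumption~\ref{ass:data} requires neither that $\xi$ be bounded nor that $\pi_Lm\gg\log d$.

We start with matrices that are only approximately of low rank.

\begin{theorem}
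\label{thm:approx}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:data}, for every $\bm r$,
\begin{equation}
\label{eq:oracle}
\EE\,\ell(\hat\mu)\lesssim\xi\inf_{A\in\Tr}\ell(A)+\frac{\alpha^2r_0}{\pi_Lm}+\frac{\tau^2D}{n}.
\end{equation}
In particular, suppose that $\|\calU_k\mu^*\|_*\le\Lambda\sqrt{m_1m_2}$ for $k=1,2$. Then, depending on the parameters, either $\hat\mu$ with a suitable $\bm r$ or the zero estimator has risk at most an absolute multiple of
\begin{equation}
\label{eq:nuclear}
\Lambda\sqrt{\frac{\xi(\alpha^2+\tau^2/N)}{\pi_Lm}}+(\xi\Lambda^2)^{2/3}\Big(\frac{C_K}{n}\Big)^{1/3}.
\end{equation}
If $\tau^2=C_K$, the second term of \eqref{eq:nuclear} may be omitted.
\end{theorem}

With $\tau^2=C_K$, this gives in expectation the leading term of Theorem~5.5 of \citet{WW26}, without its logarithms. With a smaller $\tau$, the total second moment $C_K$ leaves that term and is divided by the total sample size instead.

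Our main result concerns exactly low rank.

\begin{theorem}
\label{thm:low}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:data}, suppose that $\mu^*\in\Tr$. Then
\[
\ell(\hat\mu)\lesssim\frac{\alpha^2\min\{r_1,r_2\}}{\pi_Lm}+\frac{\tau^2D}{\pi_LNm_1m_2}
\]
with probability at least $1-4e^{-M}$. The same bound holds for $\EE\,\ell(\hat\mu)$.
\end{theorem}

Even the least favorable choice $\tau^2=C_K$ gives $(\alpha^2+C_K/N)r_0/(\pi_Lm)$. Compared with \eqref{eq:ww}, this removes the logarithms, the factor $\xi$ and the remainder term. It also allows the ranks to grow and makes the failure probability exponentially small. For smaller $\tau$ and bounded ranks, the term depending on $N$ shrinks by a further factor of order $\min\{q,M\}$.

The next theorem shows that the rate is optimal. Let $\mathfrak P(\bm r,\tau)$ be the class of matrices of distributions that have $\mu^*\in\Tr$ and satisfy \eqref{eq:moments} with $\alpha=\tau$. For this $\alpha$, the first bound in \eqref{eq:moments} follows from the second.

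\begin{theorem}
\label{thm:minimax}
Suppose that $\sup_xK(x,x)\le C_K$, and that some $2\lceil2q\rceil$ points of $\mathcal X$ have a Gram matrix with spectrum in $[C_K/2,2C_K]$. Let each $r_k$ be at least $2$ and at most the product of the other two. If Assumption~\ref{ass:data} holds with $\pi_{ij}=p\le1/2$ and $N_{ij}=N$, then
\[
\inf_{\check\mu}\sup_{\mathfrak P(\bm r,\tau)}\EE\,\ell(\check\mu)\ \asymp\ \tau^2\min\Big\{1,\ \frac{\min\{r_1,r_2\}}{pm}+\frac{D}{pNm_1m_2}\Big\},
\]
where the infimum is over all estimators.
\end{theorem}

The condition on $K$ holds for every $q$ when $K$ is a translation-invariant kernel on $\RR^{d_0}$ that vanishes at infinity and $C_K=K(0,0)$: take the points far apart. This includes the Gaussian, Laplacian and Mat\'ern kernels. The product condition on $\bm r$ is satisfied by the multilinear rank of any tensor. The theorem also shows that the factor $\min\{r_1,r_2,r_3\}$ in \eqref{eq:ww}, stated there for bounded ranks, cannot persist when the ranks grow. Indeed, the term $\min\{r_1,r_2\}/(pm)$ is present already for $r_3=2$.

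We now turn to the polynomial-time estimator.

\begin{theorem}
\label{thm:poly}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:data}, suppose that $\calU_1\mu^*$ and $\calU_2\mu^*$ have rank at most $r$. The estimator $\tilde\mu$ of Appendix~\ref{sec:algo} satisfies
\[
\EE\,\ell(\tilde\mu)\le C_\xi\Big\{\frac{r\log d}{\pi_Lm}\Big(\alpha^2+\frac{\tau\sqrt{C_K}}{N}\Big)+\frac{r^2C_K}{n}\Big\},
\]
where $C_\xi$ depends only on $\xi$.
\end{theorem}

The noise level $C_K/N$ of \eqref{eq:ww} is thus divided by $\sqrt q$ in the first term. For bounded $r$ and $\xi$, the result is minimax up to one logarithm whenever $q\le N^2$. We do not know whether a polynomial-time estimator can attain the minimax rate for all $q$. A gap of a similar kind occurs in Gaussian tensor estimation, conditionally on a hardness hypothesis \citep{ZX18}.

\section{Application to Density Estimation}
\label{sec:density}

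The dependence on $q$ changes the exponent of the rate when the densities themselves are wanted. Let $(\phi_l)$ be an orthonormal basis of $L^2([0,1]^{d_0})$. Suppose that the $\rho^*_{ij}$ have densities $g_{ij}\le B$ which form a tensor of multilinear rank at most $\bm r$. Assume the smoothness condition $\sum_{l>q}\langle g_{ij},\phi_l\rangle^2\le Bq^{-2\beta/d_0}$ for all integers $q\ge1$.

For $K(x,y)=\sum_{l\le q}\phi_l(x)\phi_l(y)$, the norm of $\calH$ is the $L^2$ norm and $\mu^*_{ij}$ is the projection of $g_{ij}$. Hence $\mu^*\in\Tr$, and \eqref{eq:moments} holds with $\alpha^2=\tau^2=B$ and $C_K=Bq$. Theorem~\ref{thm:low} with $q=\lceil(n/r_3)^{d_0/(2\beta+d_0)}\rceil$ yields
\[
\frac1{m_1m_2}\sum_{i,j}\EE\|\hat\mu_{ij}-g_{ij}\|_{L^2}^2\lesssim B\Big\{\frac{r_0}{\pi_Lm}+\frac{m_1r_1+m_2r_2+r_1r_2r_3}{n}+\Big(\frac{r_3}{n}\Big)^{\frac{2\beta}{2\beta+d_0}}\Big\}.
\]
The nonparametric term is that of estimating one density from $n/r_3$ samples.

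For example, take Lipschitz-type smoothness in the plane ($\beta=1$, $d_0=2$), with $m_1=m_2=m$, $N=1$, and constant $B$, $\bm r$ and $\pi_L$. A bound of the form \eqref{eq:ww} balances $q/m$ against $1/q$ and gives $m^{-1/2}$ up to logarithms. Theorem~\ref{thm:poly} gives $(\log m/m)^{2/3}$, and Theorem~\ref{thm:low} gives $m^{-1}$.

\appendix

\section{Computational Details}
\label{sec:algo}

For $Z\in\calH^{m_1\times m_2}$, let $W_j$ be the $m_1\times m_1$ matrix with zero diagonal and off-diagonal entries $\langle Z_{ij},Z_{i'j}\rangle_\calH$. For $\theta>0$ define
\[
\hat G_1(Z,\theta)=\frac1\theta\sum_{j=1}^{m_2}\psi(\theta W_j),
\]
where $\psi$ acts on eigenvalues. Define $\hat G_2(Z,\theta)$ by exchanging rows and columns. Set
\[
h=\alpha^2+\frac{\tau\sqrt{C_K}}N,\qquad\gamma=\frac1{1032\,\xi},\qquad s=r+\Big\lceil\frac{96r}{\gamma^2}\Big\rceil,\qquad L=\Big\lceil\frac{4\log d}\gamma\Big\rceil .
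\]
Start from $A^{(0)}=0$. For $t=1,\dots,L$, write $A=A^{(t-1)}$ and $\kappa_t=1/\{4(L-t+1)^2\}$, and do the following.
\begin{enumerate}
\item Draw each cell that has not been drawn before, observed or not, independently with probability $\kappa_t$. Put $R_{ij}=T_{ij}(Y_{ij}-\bar A_{ij})/(\kappa_t\pi_U)$ on the cells just drawn, and $R_{ij}=0$ elsewhere.
\item Draw independent uniform signs $\epsilon_{ij}$, and put $Z^\pm_{ij}=\bar A_{ij}+(1\pm\epsilon_{ij})R_{ij}$.
\item Put $b_t=9h/(\kappa_t\pi_U)$. For $k=1,2$, let $P_k$ be the orthogonal projector onto the eigenvectors of the $\min\{s,m_k\}$ largest eigenvalues of $\hat G_k(Z^+,1/(2Mb_t))$.
\item Put $A^{(t)}=Z^-\times_1P_1\times_2P_2$.
\end{enumerate}
The output is $\tilde\mu=\overline{A^{(L)}}$.

Every entry of every iterate is a linear combination of the observed $Y_{ij}$. The algorithm therefore needs only the Gram matrix of these embeddings, polynomially many arithmetic operations, and $L(d+2)$ eigendecompositions of order at most $M$.

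Correcting the diagonal of a Gram matrix is a device from tensor completion \citep{MS18,XYZ21}, and the matrix version of $\psi$ is due to \citet{Minsker18}. Fresh samples and an enlarged working rank are standard in iterative methods \citep{JNS13,JTK14}.

\section{Proof}
\label{sec:proof}

The proofs use the lemmas of Section~\ref{sec:lemmas}, which do not depend on the theorems.

\subsection{Proof of Theorems~\ref{thm:approx} and~\ref{thm:low}}

Put $w=w_{\pi_L}(\Omega)$ and
\[
\calE(A)=\|A-\mu^*\|_\Omega^2+\pi_L\delta(A)^2,\qquad V_1=64\alpha^2(2C_0Mr_0+w).
\]
Let $A,B\in\calM$ and $H=A-B$. Then $\|H\|_\Omega^2\le2\|A-\mu^*\|_\Omega^2+2\|B-\mu^*\|_\Omega^2$, and one of $\calU_1H$, $\calU_2H$ has rank at most $2r_0$. Lemma~\ref{lem:lift} therefore gives
\begin{equation}
\label{eq:pair}
\pi_L\|A-B\|_F^2\le512\{\calE(A)+\calE(B)\}+V_1 .
\end{equation}
The difference between $\calC(A,B)$ and $\calE(A)-\calE(B)$ is $-2\{\hat L(H)-\langle\mu^*,H\rangle_\Omega\}$. Apply Lemma~\ref{lem:noise} and \eqref{eq:pair}, noting that $3\varepsilon(2+12\cdot512)\le1/2$ and $36\varepsilon\le1$. Almost surely, for all $A,B\in\calM$,
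\[
|\calC(A,B)-\calE(A)+\calE(B)|\le\tfrac12\{\calE(A)+\calE(B)\}+V,\qquad V=V_1+\frac{2\tau^2(9D+\zeta)}{\varepsilon N}.
\]
In particular $-V\le\sup_B\calC(A,B)\le\frac32\calE(A)+V$ for each $A$; for the lower bound, note that $\calC(A,A)=-2\hat L(0)\ge-V$ by Lemma~\ref{lem:noise}. So $\hat\mu$ is well defined. By \eqref{eq:est}, for every $A\in\calM$,
\[
\tfrac12\calE(\hat\mu)-\tfrac32\calE(A)-V\le\calC(\hat\mu,A)\le\tfrac32\calE(A)+V+\tau^2/N .
\]
Since $\tau^2/N\le V$, we get $\calE(\hat\mu)\le6\calE(A)+6V$. Apply \eqref{eq:pair} to the pair $(\hat\mu,A)$, and use the triangle inequality and $\delta(A)\le\|A-\mu^*\|_F$. This yields
\begin{equation}
\label{eq:pathwise}
\pi_L\|\hat\mu-\mu^*\|_F^2\lesssim\sum_{i,j}(T_{ij}+\pi_L)\|A_{ij}-\mu^*_{ij}\|_\calH^2+V .
\end{equation}
By continuity, \eqref{eq:pathwise} holds for all $A\in\Tr$. By Lemmas~\ref{lem:mask} and~\ref{lem:noise}, for each $t\ge0$, with probability at least $1-4e^{-t}$,
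\[
V\lesssim\alpha^2(Mr_0+t)+\tau^2(D+t)/N .
\]
Divide \eqref{eq:pathwise} by $\pi_Lm_1m_2$. Taking expectations proves \eqref{eq:oracle}, and hence the expectation bound in Theorem~\ref{thm:low}. Taking $A=\mu^*$ and $t=M\le D$ proves the probability bound.

To prove \eqref{eq:nuclear}, put $v=\alpha^2+\tau^2/N$ and
\[
a=\min\big\{\Lambda\sqrt{\xi\pi_Lm/v},\ (\xi\Lambda^2n/C_K)^{1/3}\big\}.
\]
It suffices to achieve risk of order $\xi\Lambda^2/a$. If $a<1$, the zero estimator does so, because $\ell(0)\le\Lambda^2$. Otherwise let $u=\lceil a\rceil\le2a$ and $\bm r=(\min\{u,m_1\},\min\{u,m_2\},u^2)$. The singular values of either of the first two unfoldings of $\mu^*$ satisfy $\sum_{l>u}\sigma_l^2\le(\sum_l\sigma_l)^2/u$. Projecting $\mu^*$ onto the leading singular spaces in modes $1$ and $2$ thus gives $A\in\Tr$ with $\ell(A)\le2\Lambda^2/u$. With $J=\{1,2\}$ in \eqref{eq:dof}, the right side of \eqref{eq:oracle} is at most a multiple of
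\[
\frac{\xi\Lambda^2}u+\frac{vu}{\pi_Lm}+\frac{C_Ku^2}n\lesssim\frac{\xi\Lambda^2}a .
\]
If $q=1$, then $D\le3Mu$. The third term is then absent, and the second entry in the definition of $a$ can be dropped.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bound follows from Theorem~\ref{thm:low} and $\ell(0)\le\tau^2$. For the lower bound put $n=pNm_1m_2$ and $k=\lceil2q\rceil\le3q$, and label the given points $x_{l,\pm}$, $l\in[k]$. For $\Theta\in\{0,\pm1\}^{m_1\times m_2\times k}$ and $0<\eta\le1/2$, define
\[
\rho^\Theta_{ij}(\{x_{l,\pm}\})=\frac{1\pm\eta\Theta_{ijl}}{2k}.
\]
For $\|f\|_\calH\le1$ we have $\sum_{l,\pm}f(x_{l,\pm})^2\le2C_K$, so $\EE f(X)^2\le3C_K/(2k)\le\tau^2$. The embedding $\mu^\Theta$ is a constant matrix plus the image of $\Theta$ under a linear map in the third mode. Hence $\rho^\Theta\in\mathfrak P(\bm r,\tau)$ whenever $\Theta$ has multilinear rank at most
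\[
(u_1,u_2,u_3)=(r_1-1,\ r_2-1,\ \min\{r_3-1,k\}).
\]
If $\Theta$ and $\Theta'$ have opposite nonzero signs at a fraction $\varphi$ of all positions, the lower bound on the Gram matrix gives
\begin{equation}
\label{eq:sep}
\frac{\|\mu^\Theta-\mu^{\Theta'}\|_F^2}{m_1m_2}\ge\frac{C_K\eta^2\varphi}{k}\ge\frac{\tau^2\eta^2\varphi}3 .
\end{equation}

We use Assouad's lemma \citep[Theorem~2.12]{Tsy09} in the following form. Suppose that hypotheses indexed by $\{\pm1\}^P$ have squared distances at least $c$ times their Hamming distances, and that the data laws of neighbors are within $3/4$ in total variation. Then every estimator has maximal squared risk at least $cP/32$. In each construction below, $\Theta$ equals a free sign on each of $P$ disjoint classes of positions and vanishes elsewhere.

\paragraph{The cost of missing cells.}
By symmetry assume $m_1=m$. Let $u=r_0-1$ and $b=\min\{\lfloor1/p\rfloor,\lfloor m/u\rfloor\}\ge1$, and choose $u$ disjoint groups of $b$ rows. The classes are the sets (group)$\times\{j\}\times[k]$. Then $\Theta$ has multilinear rank at most $(u,u,1)$. Neighboring hypotheses differ in $b$ cells, and these are all unobserved with probability $(1-p)^b\ge1/4$. Assouad's lemma with $\eta=1/2$ and \eqref{eq:sep} gives a lower bound of order
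\[
\tau^2ub/m\gtrsim\tau^2\min\{1,r_0/(pm)\}.
\]

\paragraph{The cost of sampling noise.}
Suppose that each of the $P$ classes contains a fraction of the positions between $1/(8P)$ and $8/P$. Changing one sign of $\Theta$ contributes at most $8\eta^2/k$ to the $\chi^2$ divergence in its cell. The Kullback--Leibler divergence between neighboring data laws is therefore at most
\[
pN\cdot\frac{8\eta^2}k\cdot\frac{8m_1m_2k}P=\frac{64n\eta^2}P .
\]
Take $\eta^2=\min\{1,P/n\}/64$. Pinsker's inequality, Assouad's lemma and \eqref{eq:sep} give a lower bound of order $\tau^2\min\{1,P/n\}$.

It remains to find such classes with $P\gtrsim D$ that respect the rank bounds. Split axis $a\in\{1,2,3\}$ into $u_a$ blocks whose sizes differ by at most one. Each size is within a factor $2$ of the average. Products of three blocks give admissible classes with $P_0=u_1u_2u_3$.

Alternatively, fix an axis $a$ and let $a',a''$ be the other two. Merge the $u_{a'}u_{a''}$ products of their blocks into $\min\{u_a,u_{a'}u_{a''}\}$ groups, as evenly as possible. Let a class be the product of a single index on axis $a$ with a group. The fibers of $\Theta$ along axis $a$ then take at most $u_a$ values, and along the other axes $\Theta$ is constant on blocks. So these classes are admissible too. For $a=1,2,3$ their numbers are
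\[
P_1=m_1\min\{u_1,u_2u_3\},\quad P_2=m_2\min\{u_2,u_1u_3\},\quad P_3=k\min\{u_3,u_1u_2\}.
\]
We have $u_1\asymp r_1$, $u_2\asymp r_2$ and $u_3\asymp\min\{r_3,q\}$. Assume by symmetry that $r_1\le r_2$, and compare with \eqref{eq:dof}.
\begin{itemize}
\item If $r_3\le q$, the product condition on $\bm r$ gives $P_0+P_1+P_2+P_3\asymp r_1r_2r_3+m_1r_1+m_2r_2+qr_3\ge D$.
\item If $r_3>q$ and $r_2\le r_1q$, then $P_0+P_1+P_2\asymp r_1r_2q+m_1r_1+m_2r_2\ge D$.
\item If $r_3>q$ and $r_2>r_1q$, then $P_1+P_2\asymp m_1r_1+m_2r_1q\ge D$.
\end{itemize}
Thus one of the four constructions has $P\gtrsim D$. The larger of the two lower bounds is at least half their sum, which proves the theorem.

Finally, when $r_3\le q$ we have $r_a\le m_a$ for all $a$. The product condition then shows that every expression in \eqref{eq:dof} dominates each of $m_1r_1$, $m_2r_2$, $qr_3$ and $r_1r_2r_3$. This gives the form \eqref{eq:intro}.\qed

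\subsection{Proof of Theorem~\ref{thm:poly}}

Fix a round $t$ and write $A=A^{(t-1)}$. Let $\EE_t$ denote expectation given the earlier draws and signs and the data in the cells drawn earlier. Under this conditioning the pairs $(R_{ij},\epsilon_{ij})$ are independent across cells. Let $\chi_{ij}$ indicate the cells not drawn earlier. Then $B=\EE_tZ^\pm$ has entries
\begin{equation}
\label{eq:B}
B_{ij}=\bar A_{ij}+\chi_{ij}\frac{\pi_{ij}}{\pi_U}(\mu^*_{ij}-\bar A_{ij}),
\end{equation}
and $\|B_{ij}\|_\calH\le\alpha$ by convexity.

The covariance operator of $K(X^{(ij)}_1,\cdot)$ has norm at most $\tau^2$ and trace at most $C_K$. Its Hilbert--Schmidt norm is therefore at most $\tau\sqrt{C_K}$. It follows that
\begin{equation}
\label{eq:R}
\EE_t\|R_{ij}\|_\calH^2\le\frac{4\alpha^2+C_K/N}{\kappa_t\pi_U},\qquad\|\EE_tR_{ij}\otimes R_{ij}\|_\HS\le\frac{4h}{\kappa_t\pi_U}.
\end{equation}
Moreover $\EE_tZ^+_{ij}\otimes Z^+_{ij}\preceq B_{ij}\otimes B_{ij}+2\EE_tR_{ij}\otimes R_{ij}$. Hence Lemma~\ref{lem:gram} applies to $Z^+$ with $b=b_t$. Let $\nu$ be the variable it provides.

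\paragraph{Step 1: the mean contracts.}
Let $\mathcal O$ be the set of cells that are not drawn in any of the $L$ rounds. It contains the cells independently, each with probability at least $1-\sum_t\kappa_t\ge1/2$. By Lemma~\ref{lem:mask}, some $\Omega'\subseteq\mathcal O$ has $\EE\,w_{1/2}(\Omega')\lesssim M$. Put $V_2=64\alpha^2\{2C_0Ms+w_{1/2}(\Omega')\}$. Since $\calU_1(A-\mu^*)$ has rank at most $2s$, Lemma~\ref{lem:lift} gives
\[
\tfrac12\|A-\mu^*\|_F^2\le256\|A-\mu^*\|_{\mathcal O}^2+4\delta(A)^2+V_2\le516\{\|\bar A-\mu^*\|_{\mathcal O}^2+\delta(A)^2\}+V_2 .
\]
Projection onto a convex set gives $\|\bar A-\mu^*\|_F^2\le\|A-\mu^*\|_F^2-\delta(A)^2$. Also $\chi_{ij}=1$ on $\mathcal O$. By \eqref{eq:B}, for every outcome,
\begin{align}
\|B-\mu^*\|_F^2&\le\|A-\mu^*\|_F^2-\xi^{-1}\{\|\bar A-\mu^*\|_{\mathcal O}^2+\delta(A)^2\}\nonumber\\
&\le(1-\gamma)\|A-\mu^*\|_F^2+V_2 .\label{eq:step1}
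\end{align}

\paragraph{Step 2: the projection expands the error only slightly.}
Write $\calP H=H\times_1P_1\times_2P_2$, $\Delta=B-\mu^*$ and $\beta=\max_{k\le2}\|(I-P_k)\calU_kB\|_\op$. If $s\ge m_k$, then $P_k=I$. Otherwise let $x$ be a unit vector in the range of $I-P_k$. In the notation of Lemma~\ref{lem:gram}, with eigenvalues in decreasing order,
\[
x^\top G_kx\le2\{\lambda_{s+1}(\hat G_k)+\nu\}\le3\lambda_{s+1}(G_k)+4\nu .
\]
As $\calU_k\mu^*$ has rank at most $r$, the Eckart--Young theorem gives $(s-r)\lambda_{s+1}(G_k)\le\|\Delta\|_F^2$. By the choice of $s$,
\[
\sqrt{2r}\,\beta\le\frac\gamma4\|\Delta\|_F+\sqrt{8r\nu}.
\]
Now $H=\mu^*-\calP\mu^*$ is the orthogonal sum of $H_1=\mu^*\times_1(I-P_1)$ and $H_2=\mu^*\times_1P_1\times_2(I-P_2)$. Each $\calU_kH_k$ has rank at most $r$ and range inside that of $I-P_k$. So $\langle H_k,B\rangle\le\sqrt r\,\beta\|H_k\|_F$, and
\[
\|H\|_F^2=\langle H,B\rangle-\langle H,\Delta\rangle\le\|H\|_F\big(\sqrt{2r}\,\beta+\|\Delta-\calP\Delta\|_F\big).
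\]
Since $\calP B-\mu^*=\calP\Delta-H$ is an orthogonal decomposition, we obtain
\begin{equation}
\label{eq:step2}
\|\calP B-\mu^*\|_F\le\|\Delta\|_F+\sqrt{2r}\,\beta\le(1+\gamma/4)\|B-\mu^*\|_F+\sqrt{8r\nu}.
\end{equation}

\paragraph{Step 3: the projected noise is small.}
With $\circ$ denoting the entrywise product,
\[
Z^--B=(1-\epsilon)\circ(R-\EE_tR)-\epsilon\circ\EE_tR .
\]
Condition also on the signs and on the $R_{ij}$ with $\epsilon_{ij}=1$. This fixes $\calP$, and the first term still has independent centered entries. By \eqref{eq:R}, its projection has expected squared norm at most
\[
4\tr(P_1)\tr(P_2)\frac{4\alpha^2+C_K/N}{\kappa_t\pi_U}\lesssim\frac{sM\alpha^2+s^2C_K/N}{\kappa_t\pi_U}.
\]
The projection of the second term has squared norm at most $s\|\calU_1(\epsilon\circ\EE_tR)\|_\op^2$. For fixed $d_1\times d_2$ matrices $C_a$, Theorem~1.5 of \citet{Tropp12} states that
\[
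\Pr\Big(\Big\|\sum_a\epsilon_aC_a\Big\|_\op\ge x\Big)\le(d_1+d_2)e^{-x^2/(2v)},\qquad v=\max\Big\{\Big\|\sum_aC_aC_a^\top\Big\|_\op,\Big\|\sum_aC_a^\top C_a\Big\|_\op\Big\}.
\]
The entries of $\EE_tR$ have norm at most $2\alpha$ and span at most $m_1m_2$ dimensions. So here $v\le4\alpha^2M$ and $d_1+d_2\le d^3$. The second term therefore contributes at most a multiple of $s\alpha^2M\log d$ in expectation.

\paragraph{Step 4: iteration.}
Put $e_t=(\EE\|A^{(t)}-\mu^*\|_F^2)^{1/2}$ and $V_3=(rMh\log d+r^2C_K/N)/\pi_U$. We have $s\lesssim\xi^2r$, $\EE\nu\lesssim Mb_t\log d$ and $(1+\gamma/4)\sqrt{1-\gamma}\le1-\gamma/4$. Minkowski's inequality, \eqref{eq:step1}, \eqref{eq:step2} and Step~3 give
\[
e_t\le(1-\gamma/4)e_{t-1}+C_\xi(L-t+1)\sqrt{V_3}.
\]
Finally $e_0\le\alpha d$, $(1-\gamma/4)^L\le1/d$ and $\sum_{u\ge0}(u+1)(1-\gamma/4)^u=16/\gamma^2$. Hence $e_L^2\le C_\xi V_3$ after enlarging $C_\xi$. The final projection does not increase the error, and division by $m_1m_2$ completes the proof.\qed

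\subsection{Auxiliary Lemmas}
\label{sec:lemmas}

We use two standard facts. The first is
\begin{equation}
\label{eq:psi}
e^{\pm\psi(u)}\le1\pm u+u^2/2\qquad(u\in\RR),
\end{equation}
which follows from $(1+u+u^2/2)(1-u+u^2/2)\ge1$. The second is the PAC-Bayesian inequality; see \citet[Section~2]{CG17}. Let $\Pi$ be a fixed probability measure, and let $\Phi(\vartheta)$ be a jointly measurable random function with $\EE e^{\Phi(\vartheta)}\le1$ for $\Pi$-almost every $\vartheta$. Put $\zeta=\max\{0,\log\int e^\Phi d\Pi\}$. Then
\begin{equation}
\label{eq:pac}
\Pr(\zeta>t)\le e^{-t}\quad(t\ge0),\qquad\int\Phi\,dQ\le\KL(Q\|\Pi)+\zeta
\end{equation}
for every probability measure $Q$ that integrates $\Phi$. The first claim follows from Fubini's theorem and Markov's inequality, and the second from Jensen's inequality.

\begin{lemma}
\label{lem:mask}
Let a random set $\mathcal O$ contain the cells independently, each with probability at least $p$. Let $w$ be the minimum of $w_p(\Omega)$ over the $p$-balanced subsets $\Omega$ of $\mathcal O$. Then $\Pr\{w>80(M+t)\}\le2e^{-t}$ for all $t\ge0$.
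\end{lemma}

\begin{proof}
If $pM<1$, the left side of \eqref{eq:defect} is at most $M$ and vanishes at $X=0$, so $w=0$. Assume $pM\ge1$. Thinning $\mathcal O$ can only increase $w$, so we may assume that every inclusion probability equals $p$.

Let $R_1$ count the cells of $\mathcal O$ lying in rows with more than $4pm_2$ cells, and define $R_2$ likewise for columns. Deleting all these cells leaves a $p$-balanced set $\Omega$. For a binomial variable $Y$ with mean $a$,
\[
\EE\exp\big(\tfrac12Y1\{Y>4a\}\big)\le1+e^{-2a}\EE e^Y\le1+e^{(e-3)a}\le2 .
\]
Thus $\EE e^{R_k/2}\le2^{m_k}$. By the Cauchy--Schwarz inequality $\EE e^{(R_1+R_2)/4}\le e^M$, and so
\begin{equation}
\label{eq:trim}
\Pr\{R_1+R_2>4(M+t)\}\le e^{-t}.
\end{equation}

Put $\phi(x)=\min\{x^2,1\}$ and, for a scalar matrix $F$,
\[
\Phi(F)=\frac p2\sum_{i,j}\phi(F_{ij})-\sum_{(i,j)\in\mathcal O}\phi(F_{ij}).
\]
Since $1-e^{-x}\ge x/2$ on $[0,1]$, we have $\EE e^{\Phi(F)}\le1$. Let $\eta=1/3200$. Under the prior $\Pi$, choose $k\ge1$ with probability $2^{-k}$ and put $F=\sum_{l\le k}\tilde a_l\tilde u_l\tilde v_l^\top$, with independent
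\[
\tilde a_l\sim\calN(0,1/(\eta p)),\qquad\tilde u_l\sim\calN(0,\eta I/m_1),\qquad\tilde v_l\sim\calN(0,\eta I/m_2).
\]
Let $X\ne0$ have singular value decomposition $\sum_{l\le k}a_lu_lv_l^\top$. Define $Q$ by fixing this $k$ and centering the same Gaussian laws at $a_l$, $u_l$ and $v_l$. Then
\[
\KL(Q\|\Pi)\le k\log2+\eta p\|X\|_F^2/2+kM/\eta .
\]

Pass from $X_{ij}$ to $F_{ij}$ by perturbing first the $a_l$, then the $u_l$, and then the $v_l$. Each increment is conditionally symmetric, so with conditional probability at least $1/2$ it does not decrease the absolute value. Hence $\EE_Q\phi(F_{ij})\ge\phi(X_{ij})/8$. By independence,
\[
\EE_QF_{ij}^2=X_{ij}^2+\sum_la_l^2\Big(\frac{\eta u_{li}^2}{m_2}+\frac{\eta v_{lj}^2}{m_1}+\frac{\eta^2}{m_1m_2}\Big)+\frac1{\eta p}\sum_l\Big(u_{li}^2+\frac\eta{m_1}\Big)\Big(v_{lj}^2+\frac\eta{m_2}\Big).
\]
Sum over $\Omega$, using balance for the middle term and extending the last term to all cells. This gives
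\[
\EE_Q\|F\|_\Omega^2\le\|X\|_\Omega^2+12\eta p\|X\|_F^2+4k/(\eta p).
\]
Also $\sum_{\mathcal O}\phi(F_{ij})\le\|F\|_\Omega^2+R_1+R_2$. Since $1/p\le M$, inequality \eqref{eq:pac} shows that, for all $X$ simultaneously,
\[
\frac p{16}\sum_{i,j}\phi(X_{ij})\le\|X\|_\Omega^2+\frac{25}2\eta p\|X\|_F^2+\Big(1+\frac5\eta\Big)M\rank(X)+R_1+R_2+\zeta .
\]
Multiplying by $16$ gives \eqref{eq:defect} with $16(R_1+R_2+\zeta)$ in place of $w$. Now use \eqref{eq:pac} and \eqref{eq:trim}.
\end{proof}

\begin{lemma}
\label{lem:lift}
Let $\Omega$ be any set of cells, let $A,B\in\calH^{m_1\times m_2}$, and put $H=A-B$. If $\calU_1H$ or $\calU_2H$ has rank at most $k$, then
\[
p\|H\|_F^2\le256\|H\|_\Omega^2+8p\{\delta(A)^2+\delta(B)^2\}+64\alpha^2\{C_0Mk+w_p(\Omega)\}.
\]
\end{lemma}

\begin{proof}
Let $g$ be standard Gaussian in the finite-dimensional span of the entries of $H$, and put $X_{ij}=\langle g,H_{ij}\rangle_\calH/(2\alpha)$. The columns of $X$ lie in the range of $\calU_1H$ and its rows in that of $\calU_2H$. So $\rank(X)\le k$. Put $\Sigma=\sum_{i,j}\min\{\|H_{ij}\|_\calH^2,4\alpha^2\}$. A standard normal variable exceeds $1$ in absolute value with probability at least $1/4$. Taking expectations in \eqref{eq:defect} therefore gives
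\[
\frac p4\Sigma\le16\|H\|_\Omega^2+\frac p{16}\|H\|_F^2+4\alpha^2\{C_0Mk+w_p(\Omega)\}.
\]
On the other hand, $\|H_{ij}\|_\calH\le\min\{\|H_{ij}\|_\calH,2\alpha\}+\|A_{ij}-\bar A_{ij}\|_\calH+\|B_{ij}-\bar B_{ij}\|_\calH$. Hence $\|H\|_F^2\le2\Sigma+4\delta(A)^2+4\delta(B)^2$. Combining the two bounds proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:noise}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:data}, there is a variable $\zeta\ge0$ with $\Pr(\zeta>t)\le2e^{-t}$ such that, almost surely, for all $H\in\calM-\calM$,
\[
|\hat L(H)-\langle\mu^*,H\rangle_\Omega|\le\frac{3\varepsilon}2\big(\|H\|_\Omega^2+12\pi_L\|H\|_F^2\big)+\frac{\tau^2(9D+\zeta)}{\varepsilon N}.
\]
\end{lemma}

\begin{proof}
Condition on $T$, which fixes $\Omega$. Let $\Pi$ be the law obtained from the construction of Section~\ref{sec:estimation} when $G$ and the $U_k$, $k\in J$, are replaced by zero. It does not depend on $H$ or on the samples. Put $\omega=\EE_{Q_H}\sum_\Omega\|\Gamma_{ij}\|^2$.

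We first bound $\omega$. Let $u_i$ and $\tilde u_i$ be the rows of $U_1$ and $\tilde U_1$. Since $\sum_{i'}u_{i'}u_{i'}^\top=I$, we have $\EE\tilde u_i\tilde u_i^\top\preceq u_iu_i^\top+m_1^{-1}\sum_{i'}u_{i'}u_{i'}^\top$. The same holds in mode $2$, and $U_3$ is an isometry. Therefore
\[
\EE_{Q_H}\|\Gamma_{ij}\|^2\le\|H_{ij}\|_\calH^2+\frac1{m_1}\sum_{i'}\|H_{i'j}\|_\calH^2+\frac1{m_2}\sum_{j'}\|H_{ij'}\|_\calH^2+\frac{\|H\|_F^2}{m_1m_2}.
\]
Summing over the balanced set $\Omega$ gives
\begin{equation}
\label{eq:omega}
\omega\le\|H\|_\Omega^2+12\pi_L\|H\|_F^2 .
\end{equation}

Next we bound the divergence. Shifting a sequence of independent $\calN(0,c^2)$ variables by $x\in\ell^2$ costs divergence $\|x\|^2/(2c^2)$. Given the $\tilde U_k$, the space $\calV$ is the same under $Q_H$ and $\Pi$, and the two laws of $\tilde\Gamma$ differ by the shift $\Gamma\in\calV\otimes S$. By the chain rule,
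\begin{equation}
\label{eq:kl}
\KL(Q_H\|\Pi)=\sum_{k\in J}\frac{m_ks_k}2+\frac\omega{2\sigma^2}\le D+\frac\omega{2\sigma^2}.
\end{equation}

We now compute the first two moments of the $f_{ij}$. All perturbations are conditionally centered, so $\EE_{Q_H}f_{ij}(x)=H_{ij}(x)$. Put $v=\sum_\Omega\EE_{Q_H}\int f_{ij}^2\,d\rho^*_{ij}$. If $3\in J$, averaging over $\Xi_3$ turns $f_{ij}(x)^2$ into $(U_3\tilde\Gamma_{ij})(x)^2+\|\tilde\Gamma_{ij}\|^2K(x,x)/q$. By \eqref{eq:moments}, its integral is at most $2\tau^2\|\tilde\Gamma_{ij}\|^2$. Hence
\[
v\le2\tau^2(\omega+\sigma^2s_3\,\EE\dim\calV).
\]
If $3\notin J$, averaging over $\Xi_0$ turns $f_{ij}(x)^2$ into $\Gamma_{ij}(x)^2+\sigma^2c_{ij}K(x,x)$. Here the $c_{ij}$ are the diagonal entries of the orthogonal projector onto $\calV$, and they sum to $\dim\calV$. Hence
\[
v\le\tau^2(\omega+\sigma^2q\,\EE\dim\calV).
\]
The dimension of $\calV$ is at most the product of the numbers of columns of $U_1$ and $U_2$. Since $s_k\le2r_k$, in both cases
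\begin{equation}
\label{eq:v}
v\le2\tau^2(\omega+8\sigma^2D).
\end{equation}
The same computation shows that $f_{ij}\in L^2(\rho^*_{ij})$ almost surely under $\Pi$.

Finally, define
\[
\Phi_\pm=\sum_{(i,j)\in\Omega}\sum_{l=1}^N\Big\{\pm\psi\big(\lambda f_{ij}(X^{(ij)}_l)\big)\mp\lambda\int f_{ij}\,d\rho^*_{ij}-\frac{\lambda^2}2\int f_{ij}^2\,d\rho^*_{ij}\Big\}.
\]
For fixed $(f_{ij})$, independence and \eqref{eq:psi} give $\EE e^{\Phi_\pm}\le1$. The functions $\Phi_\pm$ are $Q_H$-integrable because $|\psi(u)|\le|u|$. Apply \eqref{eq:pac} to both, and let $\zeta$ be the larger of the two resulting variables. We obtain
\[
|\hat L(H)-\langle\mu^*,H\rangle_\Omega|\le\frac{\lambda v}2+\frac{\KL(Q_H\|\Pi)+\zeta}{\lambda N}\le\frac{3\varepsilon\omega}2+\frac{\tau^2(9D+\zeta)}{\varepsilon N},
\]
by \eqref{eq:kl}, \eqref{eq:v} and the values of $\lambda$ and $\sigma$. The claim follows from \eqref{eq:omega}.
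\end{proof}

\begin{lemma}
\label{lem:gram}
Let $Z\in\calH^{m_1\times m_2}$ have independent square-integrable entries with means $B_{ij}$. Suppose that $2\|B_{ij}\|_\calH^2\le b$ and $\|\EE Z_{ij}\otimes Z_{ij}\|_\HS\le b$ for all cells. Put $G_k=(\calU_kB)(\calU_kB)^*$ and $\hat G_k=\hat G_k(Z,\theta)$, where $\theta=1/(2Mb)$. Let $\nu\ge0$ be the smallest number such that
\[
\tfrac12G_k-\nu I\preceq\hat G_k\preceq\tfrac32G_k+\nu I,\qquad k=1,2 .
\]
Then $\EE\nu\lesssim Mb\log d$.
\end{lemma}

\begin{proof}
Consider $k=1$, and write $S_{ij}=\EE Z_{ij}\otimes Z_{ij}$. For a unit vector $x\in\RR^{m_1}$ put $y_j=\sum_ix_iB_{ij}$. By independence,
\begin{align*}
x^\top(\EE W_j^2)x&=\sum_a\EE\Big\langle Z_{aj},\sum_{i\ne a}x_iZ_{ij}\Big\rangle_\calH^2\\
&\le\sum_a\Big\{\|S_{aj}\|_\op\|y_j-x_aB_{aj}\|_\calH^2+\sum_{i\ne a}x_i^2\tr(S_{aj}S_{ij})\Big\}\le2Mb\|y_j\|_\calH^2+2Mb^2 .
\end{align*}
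Since $\sum_j\|y_j\|_\calH^2=x^\top G_1x$, we get $\frac\theta2\sum_j\EE W_j^2\preceq\frac12G_1+\frac12MbI$. Moreover $G_1-\sum_j\EE W_j$ is the diagonal part of $G_1$, whose entries lie in $[0,Mb/2]$.

We now follow \citet{Minsker18}. By \eqref{eq:psi}, operator monotonicity of the logarithm and $\log u\le u-1$,
\[
\log\EE e^{\pm\psi(\theta W_j)}\preceq\pm\theta\,\EE W_j+\tfrac12\theta^2\EE W_j^2 .
\]
For a fixed symmetric $C$ and a random symmetric $X$, one has $\EE\tr e^{C+X}\le\tr\exp(C+\log\EE e^X)$ \citep[Corollary~3.3]{Tropp12}. Apply this successively to the independent matrices $W_j$, and use the monotonicity of the trace exponential. This gives
\[
\EE\tr\exp\Big(\sum_j\big\{\pm\psi(\theta W_j)\mp\theta\,\EE W_j-\tfrac12\theta^2\EE W_j^2\big\}\Big)\le m_1 .
\]
By Markov's inequality, with probability at least $1-2m_1e^{-t}$, both signs satisfy
\[
\pm(\hat G_1-G_1)\preceq\tfrac12G_1+Mb(1+2t)I .
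\]
The case $k=2$ is symmetric. Hence $\Pr\{\nu>Mb(1+2t)\}\le2de^{-t}$, and integration over $t$ completes the proof.
\end{proof}

\end{document}
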